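# Two Efficiency Bounds for Causal Inference in Binary Outcome Models with Interactions: A Gap under the Planted Clique Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average treatment effect on the treated when the untreated outcome follows a binary generalized linear model in $k$ unknown covariates out of many, together with their interactions up to a fixed order $q\ge2$. The propensity score is not modelled. The features and the linear index are bounded, the design is well conditioned, and $k^q$ is polynomially smaller than $\sqrt n$. Under decay and continuity conditions on the design and the covariate imbalance, we find the exact efficiency bound and attain it by exhaustive search. Under the planted clique conjecture (its hypergraph version if $q\ge3$), we find a second exact bound for all polynomial-time estimators and attain it by convex programming. Each bound comes with a convolution theorem and a local asymptotic minimax theorem. In an explicit design with imbalance spread evenly over $m$ covariates, interactions of order $q$ leave the first bound once $m$ polynomially exceeds $k^{1+1/q}$, but stay in the second until $m$ reaches $k^2$. The ratio of the two bounds can be arbitrarily large, even under strict overlap.

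**Keywords:** Balancing Weights, Computational Complexity, Efficiency Bounds, Interactions

## 1. Introduction

Outcome models in observational studies are often built from products of covariates, of which only a few are believed to matter. This paper asks how precisely a treatment effect can be estimated in such a model, and whether that precision is available to a fast algorithm.

### 1.1 Motivation

Kong (2025) estimates the average treatment effect on the treated (ATET) in a sparse generalized linear model (GLM) for binary outcomes. A convex program picks weights of minimum variance among those that approximately balance link-derivative-weighted features. The features in that paper's application include interactions. It is natural to ask whether some such program reaches the smallest possible variance.

Consider pairwise interactions. Suppose the treated and control groups differ by about $1/m$ in each of the roughly $m^2$ products formed from $m$ covariates. Balancing all these products raises the asymptotic variance by a constant. If they are left unbalanced, a hidden $k\times k$ block of outcome coefficients, each of size $m/(k^2\sqrt n)$, creates a bias of order $1/\sqrt n$. The extra variance can be avoided only if the data reveal this block.

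A search over all sets of $k$ covariates reveals it when $m\gg k^{3/2}$. Row sums reveal it when $m\gg k^2$. We show that between these thresholds a polynomial-time estimator must pay the extra variance, unless planted cliques can be detected. Root-$n$ inference is easy throughout this range. Only the last constant factor in the variance is hard.

### 1.2 Contributions and Related Work

We propose two balancing estimators. Both give valid root-$n$ Wald intervals with no propensity model (Theorem 3.1). Under decay and continuity conditions, the first attains the exact efficiency bound (Theorem 3.2). Under the same conditions and the planted clique conjecture, the second attains the exact bound for polynomial-time estimators (Theorem 3.3). We know of no earlier model in which both bounds have been determined and shown to differ.

The paper relates to three literatures. The first is debiasing by balancing, developed by Athey et al. (2018), Hirshberg and Wager (2021) and Kong (2025). Liu et al. (2023) obtain root-$n$ inference when only one nuisance function is sparse, and leave efficiency open. Our estimators keep the balancing step but deliberately leave some imbalance, whose effect is then estimated nonlinearly. The restriction to interactions among a few covariates is the hierarchy condition of Bien et al. (2013).

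The second is optimality theory for sparse models. Janková and van de Geer (2018) and van de Geer (2019) derive Cramér–Rao bounds from submodels contained in the sparse model, and attain them for special designs. We use dense submodels outside the model, which mixtures of sparse alternatives imitate. The threshold $k^2$ is the square-root elbow known from minimax rates for linear functionals of sparse vectors (Cai and Low, 2004; Collier et al., 2017; Xie and Huang, 2025). Our scan and second-moment arguments descend from submatrix detection (Butucea and Ingster, 2013).

The third is computational lower bounds, following Berthet and Rigollet (2013). Xie and Huang (2026) study barriers in separation rates for linear functionals. Bhattacharya and Sen (2025) study barriers to consistent causal estimation under interference. Exact constants for efficient *tests* appear in Moitra and Wein (2023) and Nagda and Raghavendra (2025). Our reduction borrows the Gaussianization of Ma and Wu (2015) and Brennan et al. (2018). It also borrows the idea of spreading a clique with recentred random matrices from Bresler and Jiang (2023). Here the reduction has to reproduce a prescribed direction, at a given design and link, with no loss in the constant.

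### 1.3 Organization and Notations

Section 2 gives the model and the estimators. Section 3 states the theory, Section 4 evaluates the bounds in examples, and Section 5 concludes. Proofs are in the Appendix.

We write $L=\log n$, and $\|\cdot\|$ for the Euclidean or operator norm. The standard normal density and distribution function are $\phi$ and $\Phi$. Constants $c,C>0$ do not depend on $n$ and may change from line to line. Other quantities may depend on $n$.

## 2. Causal inference under a high-dimensional GLM with interactions

### 2.1 Problem Formulation

Condition on the treatment indicators $D$. We observe independent i.i.d. samples of $n$ controls and $n_t$ treated units, with expectations $\mathbb E_c$ and $\mathbb E_t$. Each unit has covariates $W\in\mathbb R^d$ and a binary outcome $Y=Y(D)$.

Fix $q\ge2$. The feature vector $X=(X_e)$ is a known function of $W$, indexed by some set of tuples $e=(j_1\ge\dots\ge j_q)$ from $\{1,\dots,d\}$. The leading case is $X_e=W_{j_1}\cdots W_{j_q}$ with $W_1=1$, which includes the intercept and lower-order terms.

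For $T\subset\{1,\dots,d\}$, let $r[T]$ keep the entries of $r$ whose indices all lie in $T$ and set the others to zero. A vector $\beta$ is **$k$-active** if $\beta=\beta[S]$ for some $|S|\le k$. It then has at most $k^q$ nonzero entries.

**Assumption 2.1.** $Y(0)$ is independent of $D$ given $W$, and $Y(0)\mid W\sim\text{Bernoulli}(g(X^\top\beta))$ with $\beta$ $k$-active. The link $g:\mathbb R\to(0,1)$ is known and twice continuously differentiable, with $g'>0$. The bound $k$ is known.

The target is the population ATET, $\tau=\mathbb E_t[Y-g(X^\top\beta)]$. Let $\sigma^2=\operatorname{var}_t(Y-g(X^\top\beta))$.

**Assumption 2.2.** For a constant $C_0$:

- (a) $\|X\|_\infty\le C_0$ and $|X^\top\beta|\le C_0$ almost surely in both groups.
- (b) For all $u$, $\mathbb E_c(X^\top u)^2\ge\|u\|^2/C_0$, and $\mathbb E(X^\top u)^4\le C_0\|u\|^4$ in both groups.
- (c) $\sigma^2\ge1/C_0$ and $n/n_t\to\rho\in(0,\infty)$.
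- (d) $d\le n^{C_0}$, $k\ge n^{1/C_0}$ and $k^{2q}\le n^{1-1/C_0}$.

Part (d) is the usual requirement of fewer than $\sqrt n$ nonzero coefficients, with a polynomial margin. Put $\nu=g(1-g)$ and $w=(g')^2/\nu$, and define
$$\xi(b)=\mathbb E_t[g'(X^\top b)X],\qquad \Gamma(b)=\mathbb E_c[w(X^\top b)XX^\top].$$
Write $\xi=\xi(\beta)$ and $\Gamma=\Gamma(\beta)$. The variance cost of adjusting for a set $A$ of features is
$$v(A)=\xi_A^\top\Gamma_{AA}^{-1}\xi_A=\max_{\operatorname{supp}u\subset A}\ (2\xi^\top u-u^\top\Gamma u).$$

### 2.2 Debiased Estimation Procedure

Set $\lambda=L^2/\sqrt n$, $\delta=L^{-3}$ and $\eta=1/(L\sqrt n)$. The two estimators differ in the imbalance they tolerate:
$$\mathcal R_{\rm stat}=\big\{r:\ \|r[T]\|\le\delta/\sqrt k\ \text{ whenever }|T|\le2k\big\},$$
$$\mathcal R_{\rm poly}=\Big\{\sum_{j=1}^d r^j:\ r^j\text{ is supported on tuples containing }j,\ \ \|r^j\|\le\delta/k\Big\}.$$

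**Algorithm 1.** Choose $\mathcal R\in\{\mathcal R_{\rm stat},\mathcal R_{\rm poly}\}$. A program with no solution returns zero.

STEP 1. Split the controls into $\mathcal S_1$ and $\mathcal S_2$, each of size $\lceil n/L\rceil$, and the remainder $\mathcal S_3$. With $G'=g$, compute
$$\hat\beta\in\operatorname*{argmin}_{\|b\|_1\le n}\ \frac1{|\mathcal S_1|}\sum_{i\in\mathcal S_1}\{G(X_i^\top b)-Y_iX_i^\top b\}+\lambda\|b\|_1 .$$
Write $\hat g_i,\hat g_i',\hat\nu_i$ for values at $X_i^\top\hat\beta$. Let $\hat\xi$ be the average of $\hat g_i'X_i$ over the first $\lceil n_t/L\rceil$ treated units.

STEP 2. Minimize $\hat v_c=n\sum_{i\in\mathcal S_3}\gamma_i^2\hat\nu_i$ over $(\gamma,r)$ subject to
$$\Big\|\hat\xi-\sum_{i\in\mathcal S_3}\gamma_i\hat g_i'X_i-r\Big\|_\infty\le\lambda,\qquad \max_i|\gamma_i|\le n^{-2/3},\qquad r\in\mathcal R.\tag{2.1}$$

STEP 3. For a vector $z$ with $\|z\|\le b$, define an estimate $t(z;b,M)$ of $z^\top\beta$ as follows. Form $M$ disjoint groups of size $n_0=\lfloor|\mathcal S_2|/M\rfloor$ from $\mathcal S_2$. In each group, find the weights $\tilde\gamma$ of least norm with
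$$\Big\|z-\sum\tilde\gamma_i\hat g_i'X_i\Big\|_\infty\le bL/\sqrt{n_0},$$
and compute $z^\top\hat\beta+\sum\tilde\gamma_i(Y_i-\hat g_i)$. Take the median over groups.

STEP 4. Estimate $r^\top\beta$ by $\hat t$:

- For $\mathcal R_{\rm poly}$, let $t_j=t(r^j;\delta/k,\lceil L^2\rceil)$ and $\hat t=\sum_jt_j\mathbf 1\{|t_j|>\eta/k\}$.
- For $\mathcal R_{\rm stat}$, let $t_T=t(r[T];\delta/\sqrt k,\lceil kL^2\rceil)$. Find $\hat S$ with $|\hat S|\le k$ such that $|t_T-t_{\hat S}|\le2\eta$ for all $T\supset\hat S$ with $|T|\le2k$. Put $\hat t=t_{\hat S}$.

STEP 5. Return
$$\hat\tau=\frac1{n_t}\sum_{D_i=1}(Y_i-\hat g_i)-\sum_{i\in\mathcal S_3}\gamma_i(Y_i-\hat g_i)-(\hat t-r^\top\hat\beta).$$
Also return $\hat v_\tau=\hat v_c/n+\hat\sigma^2/n_t$, where $\hat\sigma^2$ is the treated sample variance of $Y_i-\hat g_i$.

### 2.3 Comparison with Different Methods

With $r=0$, Step 2 is essentially the constrained program of Kong (2025), with signed weights allowed. That choice balances every feature to within $\lambda$. Inequality (A.6) below shows that it has $\hat v_c\ge v(A)-o_p(1)$ for every $A$ with $|A|=o(n/L^4)$, however small $k$ is.

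Our estimators recover part of this cost. The version with $\mathcal R_{\rm poly}$ examines covariates one at a time and solves polynomially many convex programs. The inequalities in the proofs have slack, so inverse-polynomial numerical accuracy suffices. The version with $\mathcal R_{\rm stat}$ examines all sets of at most $2k$ covariates.

## 3. Theoretical Properties

### 3.1 Debiased Estimation for Causal Parameters

**Theorem 3.1.** *Along any sequence of laws satisfying Assumptions 2.1–2.2 with a fixed $C_0$, both versions of Algorithm 1 satisfy*
$$\frac{\hat\tau-\tau}{\sqrt{\hat v_\tau}}\xrightarrow{d}N(0,1),\qquad \hat v_c\le\min_{r\in\mathcal R}(\xi-r)^\top\Gamma^{-1}(\xi-r)+o_p(1).$$

The remaining assumptions are therefore needed only for optimality.

### 3.2 The Efficiency Bound

Fix a sequence of base laws $P_0$ satisfying Assumptions 2.1–2.2, whose coefficient $\beta_0$ is $k/2$-active. From now on $\xi,\Gamma,v,\sigma^2$ refer to $P_0$. Let $\omega_e=(j_1\cdots j_q)^{-1/2}$.

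**Assumption 3.1 (decay).** For some labelling of the covariates, which the estimator need not know, uniformly in $e$,
$$|\xi_e|\le n^{o(1)}\omega_e,\qquad \sum_f|\Gamma_{ef}|\,\omega_f\le n^{o(1)}\omega_e .$$

The sorted entries of any unit vector are at most $j^{-1/2}$. The first condition thus covers imbalance bounded by a product of covariate-level loadings, however dense they are. The second says that $\Gamma$ preserves this envelope.

With this labelling, define for real $\epsilon$
$$A_{\rm stat}(\epsilon)=\{e:\ j_1\cdots j_i\le k^{i+1+\epsilon}\text{ for }i=1,\dots,q\},\qquad A_{\rm poly}(\epsilon)=\{e:\ j_1\le k^{2+\epsilon}\}.$$

**Assumption 3.2 (continuity).** The variance $\sigma^2$ converges to a limit, denoted by the same symbol. For $\star\in\{{\rm stat},{\rm poly}\}$ there is a number $V_\star$ with
$$\lim_{\epsilon\to0}\limsup_n|v(A_\star(\epsilon))-V_\star|=0 .$$

This excludes a fixed share of the imbalance sitting exactly at the boundary exponents. Clearly $V_{\rm stat}\le V_{\rm poly}$.

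Let $P_{\theta,s}$ be the following perturbation of $P_0$. The control covariate law is unchanged, and the coefficient becomes $\beta_0+\theta/\sqrt n$. The treated law is multiplied by the density $1+s\varphi/\sqrt n$, where $\varphi=Y-g(X^\top\beta_0)-\tau(P_0)$. Define
$$\mathcal N_n=\{P_{\theta,s}:\ \beta_0+\theta/\sqrt n\text{ is }k\text{-active},\ \|\theta\|^2\le k^q,\ |s|\le L\}.$$
The radius matches the error in estimating $k^q$ coefficients.

An estimator $\tilde\tau$ is **regular** if $\sqrt n(\tilde\tau-\tau(P_n))$ has the same limit law under every sequence $P_n\in\mathcal N_n$. A **loss** is a bounded, continuous, even function that is nondecreasing on $[0,\infty)$.

**Theorem 3.2.** *Suppose $P_0$ is as above and Assumptions 3.1–3.2 hold. Let $\Omega=V_{\rm stat}+\rho\sigma^2$.*

*(a) The limit law of every regular estimator is $N(0,\Omega)$ convolved with a probability law.*

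*(b) For every estimator $\tilde\tau$ and every loss $\ell$,*
$$\liminf_n\sup_{P\in\mathcal N_n}\mathbb E_P\,\ell\big(\sqrt n(\tilde\tau-\tau(P))\big)\ge\mathbb E\,\ell(N(0,\Omega)).$$

*(c) Algorithm 1 with $\mathcal R_{\rm stat}$ is regular with limit $N(0,\Omega)$, and $n\hat v_\tau\xrightarrow{p}\Omega$.*

### 3.3 The Polynomial-Time Efficiency Bound

Call $\tilde\tau$ **polynomial-time** if there is a constant $C$ with the following property. For all values of the covariates, the treated sample, any random seed and any threshold $x$, the map from the control outcomes to $\mathbf 1\{\tilde\tau\le x\}$ has a Boolean circuit of size at most $n^C$.

This class contains all ordinary polynomial-time algorithms. It also permits unlimited computation on the covariates.

**Conjecture $\mathrm{PC}_q$.** Let each hyperedge of a $q$-uniform hypergraph on $N$ vertices be present independently with probability $1/2$. In the planted version, all hyperedges inside a uniformly random set of $K$ vertices are added. If $K\le N^{1/2-\kappa}$ for a fixed $\kappa>0$, the acceptance probabilities of any polynomial-size circuit family under the two laws differ by $o(1)$.

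For $q=2$ this is the planted clique conjecture for circuits, which goes back to Jerrum (1992). For $q\ge3$ see Luo and Zhang (2020).

**Theorem 3.3.** *Under the conditions of Theorem 3.2, let $\Omega=V_{\rm poly}+\rho\sigma^2$.*

*(a) If $\mathrm{PC}_q$ holds, parts (a) and (b) of Theorem 3.2 hold with this $\Omega$ for all polynomial-time estimators.*

*(b) Algorithm 1 with $\mathcal R_{\rm poly}$ is regular with limit $N(0,\Omega)$, and $n\hat v_\tau\xrightarrow{p}\Omega$. This part needs no conjecture. The algorithm runs in polynomial time if the features are rationals of polynomial length and $G,g,g'$ can be evaluated in polynomial time.*

Hence, whenever $V_{\rm stat}<V_{\rm poly}$, an efficient polynomial-time estimator would refute $\mathrm{PC}_q$.

## 4. Analytical Illustration

Let $W_1=1$, and let $W_2,\dots,W_d$ be independent uniform signs among controls. The features are all products of at most $q$ distinct signs, with tuples padded by the index 1. Let $\beta_0$ contain only a fixed intercept, with outcome variance $\nu_0$. Let the treated outcomes be fair coins. Take $n,n_t,d,k$ as in Assumption 2.2.

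The treated covariate density relative to the controls is proportional to $\psi(a^\top W)$. Here $a_1=0$, $a_2\ge a_3\ge\dots\ge0$, $\|a\|=1$ and $a_2\to0$. The function $\psi$ is bounded between positive constants and has $q+1$ bounded derivatives. The propensity odds are proportional to $\psi(a^\top W)$, so strict overlap holds.

Assumption 2.2(b) follows from orthonormality and the Bonami inequality $\mathbb E_c(X^\top u)^4\le9^q\|u\|^4$. The matrix $\Gamma$ is a multiple of the identity.

For a set $J$ of $t\le q$ signs, apply the fundamental theorem of calculus in each of them:
$$\mathbb E_c\Big[\psi(a^\top W)\prod_{j\in J}W_j\Big]=\Big(\prod_{j\in J}a_j\Big)\,\mathbb E\,\psi^{(t)}(a^\top\tilde W).$$
Here $\tilde W$ replaces the signs in $J$ by uniform variables on $[-1,1]$. Since $a_j\le\sqrt{2/j}$, Assumption 3.1 holds.

Put $\psi_t=\mathbb E\psi^{(t)}(Z)/\mathbb E\psi(Z)$ with $Z\sim N(0,1)$. The central limit theorem gives, uniformly in $A$,
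$$v(A)=\nu_0\sum_{J\in A}\psi_{|J|}^2\prod_{j\in J}a_j^2+o(1).\tag{4.1}$$

**Design (a): evenly spread imbalance.** Let $a_j=m^{-1/2}$ on $m=\lfloor k^b\rfloor$ covariates, where $b>1$ and $b\ne1+1/t$ for $t=1,\dots,q$.

If $t(b-1)<1$, all products of $t$ such covariates lie in $A_{\rm stat}(\epsilon)$ for small $|\epsilon|$. Otherwise only $n^{o(1)}k^{t+1+\epsilon}=o(m^t)$ of them do. So Assumption 3.2 holds, with
$$V_{\rm stat}=\nu_0\sum_{\substack{0\le t\le q\\ t(b-1)<1}}\frac{\psi_t^2}{t!},\qquad V_{\rm poly}=\begin{cases}\nu_0\sum_{t=0}^q\psi_t^2/t!,&b<2,\\ \nu_0,&b>2.\end{cases}$$

Take $q=2$, $3/2<b<2$ and $\psi$ even. Then $V_{\rm stat}=\nu_0$ and $V_{\rm poly}=\nu_0(1+\psi_2^2/2)$. Integration by parts gives $\psi_2=\mathbb E[(Z^2-1)\psi(Z)]/\mathbb E\psi(Z)$. This can be made arbitrarily large by concentrating $\psi$ at large $|Z|$, while $\sigma^2=1/4$ stays fixed. We obtain the following.

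**Corollary 4.1.** *Assume $\mathrm{PC}_2$. For every $R<\infty$ there is a pairwise-interaction design with strict overlap in which the smallest asymptotic variance among regular polynomial-time estimators exceeds $R$ times the smallest among all regular estimators. Both minima are attained, for example with the logistic link.*

**Design (b): slowly decaying imbalance.** Let $q=2$ and $a_j\propto j^{-1/2}$, the dense pattern in the simulations of Kong (2025). Suppose $\log k/\log d\to\alpha<1/2$.

Under the weights $a_j^2$, the ratio $\log j/\log d$ is asymptotically uniform on $[0,1]$. On this scale $A_{\rm poly}$ is a square of side $2\alpha$. The set $A_{\rm stat}$ removes a corner triangle of area $\alpha^2/2$. Counting unordered pairs in (4.1) gives
$$V_{\rm stat}=\nu_0\big(1+2\alpha\psi_1^2+\tfrac74\alpha^2\psi_2^2\big),\qquad V_{\rm poly}=\nu_0\big(1+2\alpha\psi_1^2+2\alpha^2\psi_2^2\big).$$
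If $\psi_2\neq0$, the bounds differ for every admissible $\alpha>0$.

## 5. Conclusion

Under the stated decay and continuity conditions, a binary outcome model with interactions has two exact efficiency bounds. One applies to all estimators. The other applies to polynomial-time estimators, conditionally on the planted clique conjecture. Convex balancing attains the second. When the bounds differ, the conjecture implies that no choice of tuning parameter or fast solver can reach the first.

Two problems remain open. One is to identify both bounds without Assumption 3.1, where Theorem 3.1 gives only upper bounds. The other is to treat imbalance concentrated exactly at the boundary exponents, which Assumption 3.2 excludes.

## Appendix A: Proofs of Results

We use four facts.

**(F1)** On the set of $b$ with $|X^\top b|\le C_0+2$ almost surely, $\Gamma(b)$ has eigenvalues in $[1/C,C]$ and $\|\xi(b)\|\le C$. Both maps are Lipschitz in $b$. This follows from Assumption 2.2(b) and Hölder's inequality.

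**(F2)** For i.i.d. vectors $Z_i$ of dimension at most $n^C$, symmetrization and the sub-Gaussian maximal inequality give
$$\mathbb E\Big\|\frac1{n_0}\sum_{i\le n_0}(Z_i-\mathbb EZ_i)\Big\|_\infty\le C\sqrt{L\,\mathbb E\|Z_1\|_\infty^2/n_0}.$$

**(F3)** (Matrix Bernstein; Tropp, 2012.) Let $Z_i$ be independent centred matrices with dimensions at most $n^C$ and norms at most $R$. Suppose $\|\sum\mathbb EZ_iZ_i^\top\|$ and $\|\sum\mathbb EZ_i^\top Z_i\|$ are at most $\varsigma$. Then $\|\sum Z_i\|\le C(\sqrt{\varsigma L}+RL)$ with probability at least $1-1/n$.

**(F4)** If $Z\sim N(\mu,I)$, $\|F\|\le1$, and $Z'$ is independent standard normal, then $FZ+(I-FF^\top)^{1/2}Z'\sim N(F\mu,I)$.

### Proof of Theorem 3.1

Let $\Delta=\beta-\hat\beta$. The first lemma is the standard argument of van de Geer (2008).

**Lemma A.1.** *With probability tending to one, $\|\Delta\|_1\le Ck^q\lambda$ and $\|\Delta\|^2\le Ck^q\lambda^2$.*

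*Proof.* Let $R=C'k^q\lambda$, which tends to zero. For $\|b\|_1\le R$, the population excess loss at $\beta+b$ is at least $c\|b\|^2$.

The loss is 1-Lipschitz in the index. By symmetrization and contraction, the supremum over this ball of the absolute centred empirical excess loss has mean $O(RL/\sqrt n)$. So it is at most $R\lambda/4$ with probability tending to one.

On that event, suppose $\|b\|_1\le R$ and $\beta+b$ has penalized objective no larger than $\beta$. Then
$$c\|b\|^2+\lambda\|b\|_1\le R\lambda/4+2\lambda k^{q/2}\|b\|\le R\lambda/4+c\|b\|^2/2+2k^q\lambda^2/c .$$
With $C'=8/c$, this gives $\|b\|_1\le R/2$ and $\|b\|^2\le R\lambda/c$. The point $\beta$ is feasible, because $\|\beta\|_1\le Ck^{q/2}$. By convexity every minimizer lies in the ball, and so satisfies these bounds. ∎

Condition on such a $\hat\beta$. Then $L\|\Delta\|_1\to0$, while $\lambda\|\Delta\|_1$ and $\|\Delta\|^2$ are $o(n^{-1/2})$. For controls outside $\mathcal S_1$, write
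$$Y_i-\hat g_i=U_i+\hat g_i'X_i^\top\Delta+R_i,\qquad U_i=Y_i-g(X_i^\top\beta).\tag{A.1}$$
Here $|R_i|\le C(X_i^\top\Delta)^2$, so $\mathbb ER_i^2\le C\|\Delta\|^4$.

For $\|z\|\le b$ and $n_0$ such controls, define the comparison weights
$$\gamma_i^*=\frac{\hat g_i'X_i^\top\Gamma(\hat\beta)^{-1}z}{n_0\hat\nu_i}.$$
By (F1), (F2) and Assumption 2.2,
$$\mathbb E\Big\|z-\sum\gamma_i^*\hat g_i'X_i\Big\|_\infty\le Cb\sqrt{L/n_0},\qquad \mathbb E\max_i|\gamma_i^*|^4\le Cb^4/n_0^3.\tag{A.2}$$
Moreover, $n_0\sum\gamma_i^{*2}\hat\nu_i$ has mean $z^\top\Gamma(\hat\beta)^{-1}z$ and variance at most $Cb^4/n_0$.

**Lemma A.2.** *For fixed $z$ with $\|z\|\le b$, $M\le2kL^2$ and large $n$,*
$$\mathbb P\big(|t(z;b,M)-z^\top\beta|>Cb\sqrt{ML/n}\big)\le e^{-M/8}.$$

*Proof.* Consider one group. By Markov's inequality, with probability at least $0.9$ the weights $\gamma^*$ are feasible and have norm at most $Cb/\sqrt{n_0}$. The minimum-norm weights $\tilde\gamma$ then obey the same bound.

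By (A.1), the group's error is
$$-\Big(z-\sum\tilde\gamma_i\hat g_i'X_i\Big)^\top\Delta+\sum\tilde\gamma_iR_i+\sum\tilde\gamma_iU_i .$$
The first term is at most $bL\|\Delta\|_1/\sqrt{n_0}$ in absolute value. The second is $O_p(b\|\Delta\|^2)$ by Cauchy–Schwarz. Given the covariates, the third is centred with variance at most $\|\tilde\gamma\|^2$.

So the error is at most $Cb/\sqrt{n_0}$ with probability at least $3/4$. Groups are independent, and Hoeffding's inequality gives the bound for the median. ∎

The vector $r$ and its decomposition are independent of $\mathcal S_2$, so Lemma A.2 applies in Step 4.

- For $\mathcal R_{\rm poly}$, a union bound gives $|t_j-(r^j)^\top\beta|\le\eta/k$ for all $j$, with probability tending to one. Outside the active set $S$ we have $(r^j)^\top\beta=0$, and these terms are thresholded to zero. Each of the at most $k$ other terms has error at most $2\eta/k$.
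- For $\mathcal R_{\rm stat}$, there are $e^{O(kL)}$ sets $T$, so $|t_T-r[T]^\top\beta|\le\eta$ for all of them with probability tending to one. If $T\supset S$ then $r[T]^\top\beta=r^\top\beta$. Thus $S$ qualifies in Step 4. Comparing any qualifying $\hat S$ with $S\cup\hat S$ bounds the error by $3\eta$.

In both cases $\hat t-r^\top\beta=o_p(n^{-1/2})$.

Next let $r^*$ attain the minimum in the theorem. Since $0\in\mathcal R$, we have $\|r^*\|\le C$. Use $\gamma^*$ on $\mathcal S_3$ with $z=\xi(\hat\beta)-r^*$. By (F2), $\|\hat\xi-\xi(\hat\beta)\|_\infty=O_p(L/\sqrt n)$. Together with (A.2), this shows that $(\gamma^*,r^*)$ satisfies (2.1) with probability tending to one. By (F1) and $|\mathcal S_3|/n\to1$, its objective is $(\xi-r^*)^\top\Gamma^{-1}(\xi-r^*)+o_p(1)$. This proves the bound on $\hat v_c$ and gives $\|\gamma\|=O_p(n^{-1/2})$.

The treated average of $g(X_i^\top\beta)-\hat g_i$ has mean $\xi(\hat\beta)^\top\Delta+O(\|\Delta\|^2)$ and variance $O(\|\Delta\|^2/n)$. Also $\sum\gamma_iR_i=O_p(\|\Delta\|^2)$ by Cauchy–Schwarz. The terms linear in $\Delta$ combine to
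$$\Big(\xi(\hat\beta)-\sum\gamma_i\hat g_i'X_i-r\Big)^\top\Delta=O_p(\lambda\|\Delta\|_1).$$
Therefore
$$\sqrt n(\hat\tau-\tau)=\frac{\sqrt n}{n_t}\sum_{D_i=1}\{Y_i-g(X_i^\top\beta)-\tau\}-\sqrt n\sum_{i\in\mathcal S_3}\gamma_iU_i+o_p(1).$$

The treated units used in $\hat\xi$ contribute $o_p(1)$. Condition on them, on $\mathcal S_1$, and on the covariates in $\mathcal S_3$. The remaining summands are independent, centred and bounded by $Cn^{-1/6}$. Their total variance is $\hat v_c+\rho\sigma^2+o_p(1)$, which is bounded away from zero. Lindeberg's theorem and $\hat\sigma^2-\sigma^2\xrightarrow{p}0$ complete the proof. ∎

### Lemmas for Theorems 3.2 and 3.3

Fix $\epsilon\in(0,1)$. Call $u$ **admissible for $A$** if it is supported on $A$, $\|u\|\le C$, and $|u_e|\le H\omega_e$ for some $1\le H=n^{o(1)}$. If $A\subset A_{\rm poly}(-\epsilon)$, summing the envelope gives $\|u\|_1\le k^q$ for large $n$.

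**Lemma A.3.** *Let $u_A$ be the maximizer defining $v(A)$. There is a $u$ admissible for $A$ with $\|u-u_A\|\le\epsilon$ and $|(\xi-\Gamma u)_e|\le n^{o(1)}\omega_e$ for all $e$.*

*Proof.* Let $\Pi_A$ be the coordinate projection, and take $C$ from (F1). Starting from zero, iterate $u\mapsto u+C^{-1}\Pi_A(\xi-\Gamma u)$. Each step contracts $u-u_A$ by a factor of at most $1-C^{-2}$, so a number of steps independent of $n$ suffices. By Assumption 3.1, each step preserves the envelope up to a factor $n^{o(1)}$. ∎

The next lemma turns a Gaussian observation into a control sample.

**Lemma A.4.** *There are a constant $C_1\ge1$ and a randomized map with the following property. Let $\theta$ be supported on $A_0=A_{\rm poly}(0)$, with $\|\theta\|^2\le k^q$ and $\|\theta\|_1\le k^q$. On input $Z\sim N(C_1\theta,I)$, the output is within $o(1)$ in total variation of the control sample with coefficient $\beta_0+\theta/\sqrt n$, uniformly in $\theta$. Given the auxiliary randomness, each outcome is a linear threshold function of $Z$.*

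*Proof.* Draw the control covariates from their law. Put
$$z_i=\Phi^{-1}(g(X_i^\top\beta_0)),\qquad s_i=g'(X_i^\top\beta_0)/\phi(z_i).$$
Both are bounded. Let $F$ have rows $s_iX_{i,A_0}^\top/\sqrt n$.

Since $|A_0|\le k^{2q}$, (F3) applies to $F^\top F-\mathbb EF^\top F$ with $R,\varsigma\le Ck^{2q}/n$. Hence $\|F\|\le C_1$ with probability tending to one. If this fails, output zeros. Otherwise use (F4) with $F/C_1$ to obtain $Y^*\sim N(F\theta,I)$, and set $Y_i=\mathbf 1\{Y_i^*+z_i\ge0\}$.

Given the covariates, these outcomes are independent, with success probabilities $\Phi(z_i+s_iX_i^\top\theta/\sqrt n)$. The desired probabilities are $g(X_i^\top\beta_0+X_i^\top\theta/\sqrt n)$. Since $|X_i^\top\theta|/\sqrt n\le C_0k^q/\sqrt n\to0$, both stay away from 0 and 1.

The two agree to first order, so they differ by at most $C(X_i^\top\theta)^2/n$. The expected Kullback–Leibler divergence between the samples is therefore at most $C\|\theta\|^4/n\le Ck^{2q}/n\to0$. ∎

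Say that a random $\theta$ **mimics** $u$ if:

- it is supported on $\operatorname{supp}u$;
- with probability tending to one, it is $k/2$-active and $\|\theta\|^2\le k^q$;
- $\xi^\top(\theta-u)\xrightarrow{p}0$.

Both constructions below use the same blocks. Divide the positive integers into intervals $\{m,\dots,2m-1\}$, with $m$ a power of two. A **block** is a product of $q$ such intervals, with sides $m_1\ge\dots\ge m_q$. Keep the $O(L^q)$ blocks that meet $\operatorname{supp}u$, and extend $u$ by zero to tuples that do not index features. On a block,
$$|u_e|\le H/\sqrt{m_1\cdots m_q}.\tag{A.3}$$

Put $k_0=\lfloor k/L^{q+1}\rfloor$. On each block we shall take
$$\theta_e=u_e\,c_{1,j_1}\cdots c_{q,j_q},\tag{A.4}$$
with vectors $c_i\in\mathbb R^{m_i}$ independent across $i$ and across blocks.

Suppose the entries of $\mathbb Ec_i$ lie in $[0,q]$ and $\|\operatorname{cov}c_i\|\le qm_i/k_0$. Expanding the tensor product gives $\|\operatorname{cov}(c_1\otimes\dots\otimes c_q)\|\le Cm_1\cdots m_q/k_0$. By (A.3), summing over blocks,
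$$\operatorname{var}(\xi^\top\theta)\le CH^2\|\xi\|^2/k_0\to0.\tag{A.5}$$

**Lemma A.5.** *Let $u$ be admissible for $A_{\rm stat}(-\epsilon)$. There is a $\theta$ that mimics $u$ such that the mixture of $N(C_1\theta,I)$ is within $o(1)$ of $N(C_1u,I)$ in total variation. Moreover $\mathbb E\theta=u$, and for large $n$, $\theta$ is always $k/2$-active with $\|\theta\|^2\le n^{o(1)}k^{1-\epsilon}$.*

*Proof.* If $m_i\le k_0$, let $c_i$ be the vector of ones. Otherwise let $c_i$ be $m_i/k_0$ times the indicator of a uniform random subset of size $k_0$. Then $\mathbb E\theta=u$, (A.5) applies, and only $O(L^qk_0)=o(k)$ covariates are active.

Fix a block, and let $t$ be the number of its sides exceeding $k_0$. Because it meets $A_{\rm stat}(-\epsilon)$, we have $m_1\cdots m_i\le k^{i+1-\epsilon}$ for every $i$. Its contribution to $\|\theta\|^2$ is at most $H^2m_1\cdots m_t/k_0^t\le n^{o(1)}k^{1-\epsilon}$.

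It remains to bound the total variation distance. Blocks are independent. By (A.3) and (F4) with a diagonal matrix, it suffices to treat a full block on which $u_e\equiv H/\sqrt{m_1\cdots m_q}$.

Let $c_i'$ be independent copies and put $x_i=c_i^\top c_i'/m_i$. The entries of each $c_i$ sum to $m_i$. The Gaussian second-moment identity therefore gives
$$1+\chi^2=\mathbb E\exp\{C_1^2(\theta-u)^\top(\theta'-u)\}=\mathbb E\exp\{C_1^2H^2(x_1\cdots x_t-1)\}.$$

For $i\le t$, put $\mu_i=k_0^2/m_i$. Then $\mu_ix_i$ is hypergeometric with mean $\mu_i$, and $0\le x_i\le m_i/k_0$. The hypergeometric moment generating function is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4). Hence
$$\mathbb Ee^{s(x_i-1)}\le\exp\{\mu_i(e^{s/\mu_i}-1)-s\}\le e^{s^2/\mu_i}\qquad(0\le s\le\mu_i).$$

Take $1\le a\le n^{o(1)}$. Put $y=x_1\cdots x_{i-1}$ and
$$b=a^2m_1\cdots m_i/k_0^{i+1}\le n^{o(1)}k^{-\epsilon}.$$
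Then $ay/\mu_i\le b/a\le1$, and so $(ay)^2/\mu_i\le by$. Integrating out $x_i$ gives
$$\mathbb Ee^{a(yx_i-1)}\le\mathbb Ee^{a(y-1)+by}=e^b\,\mathbb Ee^{(a+b)(y-1)}.$$
Apply this for $i=t,\dots,1$, starting from $a=C_1^2H^2$. The result is $\chi^2\le n^{o(1)}k^{-\epsilon}$. The sum of $\sqrt{\chi^2}$ over the $O(L^q)$ blocks tends to zero. ∎

**Lemma A.6.** *Let $u$ be admissible for $A_{\rm poly}(-\epsilon)$. Put $N=\lceil k^{2-\epsilon}\rceil$, $\kappa=\epsilon/(16q)$ and $K=\lfloor N^{1/2-\kappa}\rfloor$. There are a $\theta$ that mimics $u$ and a randomized map from $q$-uniform hypergraphs on $qN$ vertices to vectors $Z$ such that, up to $o(1)$ in total variation:*

- *$Z\sim N(C_1u,I)$ when no clique is planted;*
- *$Z$ follows the mixture of $N(C_1\theta,I)$ when a clique of size $qK$ is planted.*

*Given the auxiliary randomness, $Z$ is an affine function of the edge indicators.*

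*Proof.* **(1) Gaussianization.** Split the vertices into $q$ groups of size $N$, and keep the $N^q$ hyperedges with one vertex in each group. A planted clique meets the groups in sets $Q_1,\dots,Q_q$. These satisfy $|Q_i|\le qK$ and $\vartheta:=\prod_i(|Q_i|/K)\xrightarrow{p}1$.

Let $\mu=1/\log N$ and $f_1=\phi(\cdot-\mu)$. Let $f_0$ be the density proportional to $(2\phi-f_1)_+$. For each hyperedge, draw one value from $f_0$ and one from $f_1$, and use the edge indicator to select between them.

The distance between $(f_0+f_1)/2$ and $\phi$ is at most
$$\int(f_1-2\phi)_+\le1-\Phi\big(\mu^{-1}\log2-\mu/2\big)=o(N^{-q}).$$
So, up to $o(1)$, the resulting array $\mathcal G$ is $N(0,I)$ without a clique. With a clique it is $N(\mu\mathbf 1_{Q_1}\otimes\dots\otimes\mathbf 1_{Q_q},I)$.

**(2) Spreading the clique.** For each block and each $i$, independently form an $m_i\times N$ matrix $B_i$. Note that $m_i\le N$.

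If $m_i\le k_0$, set all entries to $1/K$. Otherwise the entries are independent, equal to $m_i/k_0$ with probability $k_0/(Km_i)$ and to zero otherwise. Every entry has mean $1/K$ and variance at most $m_i/(Kk_0)$.

Define a linear map $\mathcal T$, block by block, by
$$(\mathcal Tx)_e=u_e\big[(B_1\otimes\dots\otimes B_q-\mathbb EB_1\otimes\dots\otimes\mathbb EB_q)x\big]_e .$$
By (F3), with probability tending to one, all the matrices satisfy
$$\frac{\|B_i-\mathbb EB_i\|}{\sqrt{m_i}}\le C\sqrt{\frac{LN}{Kk_0}}+\frac{CL\sqrt N}{k_0}\le n^{o(1)}k^{-\epsilon/4+\kappa},\qquad \frac{\|\mathbb EB_i\|}{\sqrt{m_i}}=\frac{\sqrt N}K\le Ck^{2\kappa}.$$
Every term in the expansion of the tensor difference contains at least one centred factor. Using (A.3) and stacking the $O(L^q)$ blocks,
$$\|\mathcal T\|\le n^{o(1)}k^{-\epsilon/4+2q\kappa}=n^{o(1)}k^{-\epsilon/8}.$$
Thus $\|C_1\mathcal T/\mu\|\le1$ with probability tending to one. If this fails, output zero. Otherwise apply (F4) to $\mathcal G$ with this matrix, and add $C_1u$.

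Without a clique, the mean of the result is $C_1u$. With a clique, it is $C_1\theta+C_1(1-\vartheta)u$, where $\theta$ is (A.4) with $c_i=B_i\mathbf 1_{Q_i}$. The last term tends to zero in norm, in probability, so deleting it costs $o(1)$ in total variation.

**(3) The vector $\theta$ mimics $u$.** Condition on the clique. The vectors $c_i$ are independent. Their entries are independent, with mean $|Q_i|/K\le q$ and variance at most $qm_i/k_0$. Hence $\mathbb E\theta=\vartheta u$ and (A.5) applies.

Each $c_i$ has at most $qk_0$ nonzero entries in expectation. The expected number of active covariates is therefore $O(L^qk_0)=o(k)$. Finally,
$$\mathbb E\|\theta\|^2\le C(1+N/k_0)^q\|u\|^2\le n^{o(1)}k^{q(1-\epsilon)}.$$
Markov's inequality finishes the proof. ∎

### Proof of Theorems 3.2(a), 3.2(b) and 3.3(a)

Let $\tilde\tau$ be arbitrary when $\star={\rm stat}$, and polynomial-time when $\star={\rm poly}$. Put $T_n=\sqrt n(\tilde\tau-\tau(P_0))$. Take $u$ from Lemma A.3 for $A_\star(-\epsilon)$.

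From any subsequence, extract a further one along which
$$\xi^\top u+\rho\sigma^2\to\dot\tau,\qquad u^\top\Gamma u+\rho\sigma^2\to\mathcal I>0 .$$
For fixed $h\in\mathbb R$, put $P_h=P_{-hu,\,h\rho}$. This law may lie outside the model. Let $\theta$ mimic $-hu$ as in Lemma A.5 or A.6, conditioned to be $k/2$-active with $\|\theta\|^2\le k^q$. The conditioning costs $o(1)$ in total variation. Let $\bar P_h$ be the resulting mixture of the laws $P_{\theta,h\rho}\in\mathcal N_n$.

**(1) The estimator cannot separate $P_h$ from $\bar P_h$.** We claim that
$$\sup_x|P_h(T_n\le x)-\bar P_h(T_n\le x)|\to0 .$$
For $\star={\rm stat}$, Lemmas A.4 and A.5 give convergence even in total variation.

For $\star={\rm poly}$, suppose the claim fails at thresholds $x_n$ along a subsequence. Compose the maps of Lemmas A.6 and A.4, append a treated sample from the tilted law, and evaluate $\mathbf 1\{T_n\le x_n\}$. This randomized test distinguishes planted from unplanted hypergraphs with nonvanishing advantage.

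All the auxiliary randomness is independent of the hypergraph. By averaging, we can fix it at a value that retains the advantage. The covariates and the treated sample are then constants, and each control outcome is a linear threshold function of $N^q$ bits.

Every linear threshold function of $M$ bits has integer weights of $O(M\log M)$ bits (Muroga et al., 1961), and so has a polynomial-size circuit. Composing with the circuit for $\tilde\tau$ gives a circuit of size $n^{O(1)}=N^{O(1)}$. Since $qK\le(qN)^{1/2-\kappa/2}$ eventually, this contradicts $\mathrm{PC}_q$.

**(2) The target moves as it would along the dense path.** Uniformly over $\mathcal N_n$, Taylor expansion gives
$$\sqrt n\{\tau(P_{\theta,s})-\tau(P_0)\}=s\sigma^2-\xi^\top\theta+O\Big(\frac{\|\theta\|^2+|s|\|\theta\|}{\sqrt n}\Big)=s\sigma^2-\xi^\top\theta+o(1).$$
Under the mixing law, this converges in probability to $h\dot\tau$.

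If $\tilde\tau$ is regular with limit $\mathcal L$, the convergence to $\mathcal L$ is uniform over $\mathcal N_n$. So $T_n-h\dot\tau$ converges to $\mathcal L$ under $\bar P_h$. By (1), it does so under $P_h$ as well.

A loss is uniformly continuous and of bounded variation. So, whether or not $\tilde\tau$ is regular, its maximal risk over $\mathcal N_n$ is at least $\mathbb E_{P_h}\ell(T_n-h\dot\tau)-o(1)$ for each fixed $h$.

**(3) The classical bounds apply.** The variable $X^\top u/\sqrt n$ is uniformly $o(1)$, $X^\top u$ has a bounded fourth moment, and $\varphi$ is bounded. Expanding the likelihood under $P_0$ gives
$$\log\frac{dP_h}{dP_0}=hS_n-\frac{h^2\mathcal I}2+o_p(1),\qquad S_n\xrightarrow{d}N(0,\mathcal I).$$

We now apply the Hájek–Le Cam theorems (van der Vaart and Wellner, 1996, Theorems 3.11.2 and 3.11.5). The first says that a common limit $\mathcal L$ of $T_n-h\dot\tau$ has $N(0,\dot\tau^2/\mathcal I)$ as a convolution factor. The second says that the supremum over finite sets of $h$ of the lower limit of the maximal risk is at least $\mathbb E\ell(N(0,\dot\tau^2/\mathcal I))$.

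Finally,
$$\dot\tau^2/\mathcal I\ge2\dot\tau-\mathcal I\ge\liminf_nv(A_\star(-\epsilon))+\rho\sigma^2-C\epsilon^2,$$
with $C$ independent of $\epsilon$. Letting $\epsilon\to0$ proves the risk bound.

It also shows that $\mathcal L$ has the factor $N(0,s)$ for every $s<\Omega$. If $\hat{\mathcal L}$ is its characteristic function, then $\hat{\mathcal L}(x)e^{sx^2/2}$ is a characteristic function for each such $s$. Lévy's continuity theorem extends this to $s=\Omega$. ∎

### Proof of Theorems 3.2(c) and 3.3(b)

Let $P_n\in\mathcal N_n$. These laws satisfy Assumptions 2.1–2.2 with a larger constant. Their values of $\xi,\Gamma,\sigma^2$ differ from those of $P_0$ by $o(1)$ in norm. By Theorem 3.1, it suffices to show that $\hat v_c\xrightarrow{p}V_\star$.

**(1) Upper bound.** Take $u$ from Lemma A.3 for $A=A_\star(\epsilon)$, and let $r^*=\Pi_{A^c}(\xi-\Gamma u)$. Then $|r^*_e|\le n^{o(1)}\omega_e$.

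For $\star={\rm poly}$, assign each entry to its largest index $j_1>k^{2+\epsilon}$. Summing the envelope over the other indices gives $\|(r^*)^j\|^2\le n^{o(1)}k^{-2-\epsilon}$.

For $\star={\rm stat}$, each nonzero entry has $j_1\cdots j_i>k^{i+1+\epsilon}$ for some $i$. So for $|T|\le2k$,
$$\|r^*[T]\|^2\le n^{o(1)}\sum_{i=1}^q(2k)^ik^{-i-1-\epsilon}(1+\log d)^{q-i}\le n^{o(1)}k^{-1-\epsilon}.$$

In both cases $r^*\in\mathcal R_\star$ for large $n$. Since $\Pi_A(\xi-\Gamma u_A)=0$, we have $\|\xi-r^*-\Gamma u_A\|\le C\epsilon$. Also $u_A^\top\Gamma u_A=v(A)$. Theorem 3.1 therefore gives
$$\hat v_c\le v(A_\star(\epsilon))+C\epsilon+o_p(1).$$

**(2) Lower bound.** For any deterministic $u$ with $\|u\|\le C$, completing the square and using (2.1) gives
$$\begin{aligned}\hat v_c&\ge2\sum_{i\in\mathcal S_3}\gamma_i\hat g_i'X_i^\top u-\frac1n\sum_{i\in\mathcal S_3}w(X_i^\top\hat\beta)(X_i^\top u)^2\\&=2\xi^\top u-u^\top\Gamma u-2r^\top u+O_p(\lambda\|u\|_1)+o_p(1).\end{aligned}\tag{A.6}$$
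Take $u$ from Lemma A.3 for $A_\star(-\epsilon)$. Then $\lambda\|u\|_1\to0$.

If $r\in\mathcal R_{\rm poly}$, note that the entries of $u$ on tuples containing $j$ have norm at most $n^{o(1)}j^{-1/2}$. Hence
$$|r^\top u|\le\frac{n^{o(1)}}k\sum_{j\le k^{2-\epsilon}}j^{-1/2}\to0 .$$

If $r\in\mathcal R_{\rm stat}$, use $\theta$ from Lemma A.5:
$$|r^\top u|\le\mathbb E_\theta|r^\top\theta|\le\frac{\delta}{\sqrt k}\,\mathbb E\|\theta\|\le n^{o(1)}k^{-\epsilon/2}\to0 .$$

Thus $\hat v_c\ge v(A_\star(-\epsilon))-C\epsilon^2-o_p(1)$. Letting $\epsilon\to0$ in both bounds and using Assumption 3.2 gives $\hat v_c\xrightarrow{p}V_\star$.

With $\mathcal R_{\rm poly}$, the algorithm solves one penalized regression, one second-order cone program and $O(dL^2)$ quadratic programs. All have polynomial size and need only inverse-polynomial accuracy, which proves the running-time claim. ∎
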